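# A Double-Angle Proof of the Tangent Error Bound for Point-Sampled Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

Local principal component analysis estimates the tangent of a noisy curve by the leading eigenvector of a sample covariance matrix. Unnikrishnan, Lalonde, Vandapel and Hebert bounded the error of this estimate in terms of radius, sample size, noise, curvature and torsion. We give a short, self-contained proof of a stronger bound. On a plane, a quadratic form is described by one complex number, whose argument gives the principal axis and whose modulus gives the spectral gap. This replaces both the invariant subspace theorem and the Gershgorin analysis in their proof. It also shows that torsion never decreases the gap, so the planar denominator serves for space curves with no restriction on torsion. The published bound contains an extra factor of $1/n$ in its use of Chebyshev's inequality. We show that it is false with that factor, and prove it with the factor removed.

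## Contents

1. Introduction
2. Curve model
3. The covariance matrix for curves
4. Perturbation model
5. Angular bounds and their behavior
6. Comparison of results
7. Conclusions

## 1 Introduction

Estimating a tangent from unorganized points requires a choice of neighborhood. Noise dominates a small neighborhood, and the curve bends within a large one. Unnikrishnan et al. [9] make this choice by minimizing an error bound for principal component analysis (PCA).

Their report has no numbered theorem. Its main result is the bound assembled in its equations (36)–(50). Let $\hat M$ be the covariance matrix of $n$ samples, let $V$ be the sum of the variances of its entries, and put $q=\sqrt{V/\epsilon}$. With probability at least $1-\epsilon$, we have $\|\hat M-\mathbb E\hat M\|_F\le q$, and the leading eigenvectors $\hat e_1$ of $\hat M$ and $e_1$ of $\mathbb E\hat M$ satisfy

$$\|\hat e_1-e_1\|\le\frac{4q}{\delta_*-\sqrt2\,q}\tag{1}$$

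whenever the denominator is positive. Here $V$ is given in closed form. At radius $r$, curvature $\kappa$ and torsion $\tau$, the number $\delta_*$ is

$$\delta_2=\frac{r^2}{3}-\frac{\kappa^2r^4}{45}\quad\text{in 2-D},\qquad \delta_2-\frac{|\kappa\tau|r^4}{15}\quad\text{in 3-D}.\tag{2}$$

The 3-D case carries a further upper limit on $r$ that depends on $\tau$.

This statement includes a necessary correction. The report takes $q^2=V/(n\epsilon)$, although $V$ already accounts for the sample size. That version is false (Appendix B). We prove the corrected statement in full, including the closed form of $V$, with a smaller constant and fewer hypotheses.

### 1.1 Related work

Mitra et al. [6] chose a radius for normal estimation by minimizing an error bound. The report [9] develops this approach for curves, and obtains (1) from Theorem V.2.8 of Stewart and Sun [8]. A later article [10] returns to the problem, but our comparisons and corrections concern the report only. Kaslovsky and Meyer [5] obtain exponential tail bounds for quadratic patches of manifolds, at the cost of a much longer analysis. Álvarez-Vizoso et al. [1] find the small-radius asymptotics of the covariance eigenvalues of a curve, and note the splitting by parity that we use below.

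Our perturbation inequality is a form of the $\sin2\theta$ theorem of Davis [2] and Davis and Kahan [3], and we credit the idea of reducing to a plane to Davis. A bound on $\sin 2\theta$ alone does not exclude angles near $\pi/2$, as Yu et al. [12] point out. Seelmann [7] excludes them by a continuity argument. The shortest alternative we know for this step is the variational argument of Vu and Lei [11, Section 3.2], which we compare with ours in Section 6.

Representing a planar quadratic form by its double angle is the classical construction known as Mohr's circle. The orthogonal decomposition in Section 3.2 is Hoeffding's [4]. Our contribution is to reduce the whole spectral part of the proof to the double-angle identity, together with the estimates on torsion in Section 5.2, which we have not seen elsewhere.

### 1.2 Approach and Paper Outline

The proof has four steps and relies on none of the results cited above.

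1. We fix the model (Section 2) and compute $V$ by Pythagoras' theorem, treating the matrix as a whole (Section 3).
2. We bound the rotation of the eigenvector by measuring the distance from a point to a ray in $\mathbb C$ (Section 4).
3. The same representation shows that the spectral gap is at least $\delta_2$ in both dimensions (Sections 5.1 and 5.2).
4. One application of Markov's inequality finishes the proof (Section 5.3).

## 2 Curve model

We use the model of [9]. Fix $r>0$, $\sigma_0\ge0$ and real numbers $\kappa,\tau$, and put $\beta=\kappa\tau/6$. The data are $n\ge2$ independent copies $P_1,\dots,P_n$ of

$$P=\Big(S,\ \frac\kappa2S^2,\ \beta S^3\Big)^T+\eta ,$$

where $S$ is uniform on $[-r,r]$ and $\eta\sim\mathcal N(0,\sigma_0^2I_d)$ is independent of $S$. For space curves $d=3$. For plane curves we take $d=2$, set $\beta=0$ and delete the third coordinate. The true tangent is the $x$-axis.

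## 3 The covariance matrix for curves

With $\bar P$ the sample mean, write

$$\hat M=\frac1{n-1}\sum_i(P_i-\bar P)(P_i-\bar P)^T,\qquad \tilde M=\operatorname{cov}(P),\qquad Q=\hat M-\tilde M .$$

### 3.1 Moments and Covariances

The centered observation is $W=P-\mathbb EP=G+\eta$, where

$$G=\Big(S,\ \frac\kappa2\Big(S^2-\frac{r^2}3\Big),\ \beta S^3\Big)^T.$$

Odd moments of $S$ vanish and $\mathbb ES^{2k}=r^{2k}/(2k+1)$. Hence

$$\tilde M=\begin{bmatrix}a&0&b\\0&h&0\\b&0&c\end{bmatrix}+\sigma_0^2I,\qquad a=\frac{r^2}3,\quad h=\frac{\kappa^2r^4}{45},\quad b=\frac{\beta r^4}5,\quad c=\frac{\beta^2r^6}7,\tag{3}$$

with the last row and column deleted if $d=2$.

Only one fourth moment is needed. Square $\|W\|^2=(\|G\|^2+\|\eta\|^2)+2G^T\eta$ and take expectations. The cross term is odd in $\eta$, so

$$\mathbb E\|W\|^4=\mathbb E\|G\|^4+2(d+2)\sigma_0^2(a+h+c)+d(d+2)\sigma_0^4 .\tag{4}$$

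The term $\mathbb E\|G\|^4$ is the integral of a polynomial, and is written out in Appendix A.

### 3.2 Estimator of the covariance matrix

**Lemma 1.** *We have $\mathbb E\hat M=\tilde M$, and the sum $V$ of the variances of the entries of $\hat M$ is*

$$V=\mathbb E\|Q\|_F^2=\frac{\mathbb E\|W\|^4-\|\tilde M\|_F^2}{n}+\frac{(\operatorname{tr}\tilde M)^2+\|\tilde M\|_F^2}{n(n-1)} .\tag{5}$$

*Proof.* Replacing each $P_i$ by $W_i=P_i-\mathbb EP$ does not change $\hat M$. Expanding gives

$$Q=\frac1n\sum_i\big(W_iW_i^T-\tilde M\big)-\frac1{n(n-1)}\sum_{i<j}\big(W_iW_j^T+W_jW_i^T\big).\tag{6}$$

Each summand averages to zero over any one of the variables it involves, so $\mathbb EQ=0$. For two different summands, some variable occurs in only one of them. They are therefore orthogonal for the inner product $\mathbb E\operatorname{tr}(A^TB)$. The squared norms of the two kinds of summand are $\mathbb E\|W\|^4-\|\tilde M\|_F^2$ and $2(\operatorname{tr}\tilde M)^2+2\|\tilde M\|_F^2$. There are $n$ of the first kind and $n(n-1)/2$ of the second, which gives (5). ■

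## 4 Perturbation model

Fix orthonormal vectors $u,v$, and let $w_\phi=u\cos\phi+v\sin\phi$. To a real symmetric matrix $A$ attach the complex number

$$\zeta(A)=u^TAu-v^TAv+2\mathrm i\,u^TAv .$$

The map $\zeta$ is linear. Computing the Frobenius norm in an orthonormal basis that begins with $u,v$ shows that $|\zeta(A)|\le\sqrt2\,\|A\|_F$. The double-angle formulas give

$$2\,w_\phi^TAw_\phi=u^TAu+v^TAv+\operatorname{Re}\big(\zeta(A)\exp(-2\mathrm i\phi)\big).\tag{7}$$

Two facts about the quadratic form on the circle $\{w_\phi\}$ can be read off from (7).

- **Argument.** The form is largest at $w_\phi$ exactly when $\zeta(A)$ lies on the closed ray from $0$ at angle $2\phi$.
- **Modulus.** Its largest and smallest values differ by $|\zeta(A)|$.

**Lemma 2.** *Let $A$ and $A+Q$ be real symmetric matrices with unit leading eigenvectors $e_1$ and $\hat e_1$, signed so that their angle $\theta$ lies in $[0,\pi/2]$. If $\delta$ is the difference of the two largest eigenvalues of $A$, then*

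$$\delta\,\sin\min(2\theta,\pi/2)\le\sqrt2\,\|Q\|_F .$$

*Proof.* Take $u=e_1$ and choose $v$ so that $\hat e_1=w_\theta$. Then $\zeta(A)$ is real and at least $\delta$, while $\zeta(A+Q)$ lies on the ray at angle $2\theta$. The distance from $\zeta(A)$ to that ray is $\zeta(A)\sin\min(2\theta,\pi/2)$. It is at most $|\zeta(A+Q)-\zeta(A)|=|\zeta(Q)|\le\sqrt2\,\|Q\|_F$. ■

The lemma needs no smallness assumption on $Q$, and the leading eigenvalue of $A+Q$ may be repeated. Angles near $\pi/2$ need no separate treatment, because a maximizer determines a ray and not just a line.

## 5 Angular bounds and their behavior

From now on $\delta$ is the spectral gap of $\tilde M$. The vectors $e_1,\hat e_1$ and the angle $\theta$ are as in Lemma 2 with $A=\tilde M$, and ties are broken by any measurable rule.

### 5.1 2-D curves

Here (3) is diagonal. The tangent is the unique leading direction exactly when $a>h$, that is, when

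$$\kappa^2r^2<15 .\tag{8}$$

In that case $\delta=a-h=\delta_2$.

### 5.2 3-D curves

**Lemma 3.** *Under (8), $\delta\ge\delta_2$ for every value of $\tau$.*

*Proof.* By (3), the $y$-axis is an eigendirection with eigenvalue $h+\sigma_0^2$. The other eigenvalues $\mu_+\ge\mu_-$ are the extreme values of the form on the unit circle of the $xz$-plane. In particular $\mu_+\ge a+\sigma_0^2$. In the coordinate frame of this plane, $\zeta(\tilde M)=a-c+2\mathrm ib$. Since $4b^2=\frac{84}{25}ac\ge2ac$,

$$(\mu_+-\mu_-)^2=(a-c)^2+4b^2\ge a^2 .$$

Thus $\mu_+$ exceeds each of the other two eigenvalues by at least $a-h$. ■

Torsion also tilts $e_1$ away from the true tangent. The report notes this offset without bounding it. The following estimate is not needed for (1), but it turns (1) into a statement about the tangent itself.

**Lemma 4.** *Under (8), the angle $\phi$ between the line of $e_1$ and the tangent satisfies*

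$$\tfrac1{10}|\kappa\tau|r^2\le\tan\phi\le\tfrac5{42}|\kappa\tau|r^2 .$$

*Proof.* If $\beta=0$, then (3) is diagonal and $\phi=0$. Otherwise, reflect the $z$-axis if necessary so that $\beta>0$. In the $xz$-plane $\zeta(\tilde M)$ then has positive imaginary part, so $e_1$ is proportional to $(1,0,t)^T$ with $t=\tan\phi>0$. The eigenvector equation gives $t=(b+ct)/(a+bt)$. This is a weighted average of $b/a=\kappa\tau r^2/10$ and $c/b=5\kappa\tau r^2/42$. ■

### 5.3 The bound

**Theorem.** *Let $d\in\{2,3\}$, $n\ge2$, $\kappa^2r^2<15$ and $0<\epsilon<1$. Put $q=\sqrt{V/\epsilon}$, with $V$ given by (5). Then $\|Q\|_F\le q$ with probability at least $1-\epsilon$. If $\sqrt2\,q<\delta_2$, then on this event*

$$\|\hat e_1-e_1\|\le\theta\le\frac12\arcsin\frac{\sqrt2\,q}{\delta_2}\le\frac{\sqrt2\,q}{\delta_2}.\tag{9}$$

*With no condition on $q$, we also have $\mathbb E\sin^2\theta\le2V/\delta_2^2$. These statements remain true with the exact gap $\delta$ in place of $\delta_2$.*

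*Proof.* The first claim is Markov's inequality for $\|Q\|_F^2$. On that event, if $\sqrt2\,q<\delta$, Lemma 2 gives $\sin\min(2\theta,\pi/2)\le\sqrt2\,q/\delta<1$. Hence $2\theta\le\arcsin(\sqrt2\,q/\delta)$. The outer inequalities in (9) hold because a chord is no longer than its arc and $\arcsin x\le2x$ on $[0,1]$. For the expectation, use $\sin\theta\le\sin\min(2\theta,\pi/2)$ in Lemma 2, square, and average. Finally, $\delta\ge\delta_2$ by Section 5.1 and Lemma 3. ■

By Lemma 4, the angle between the estimated and true tangent lines is at most $\theta+\frac5{42}|\kappa\tau|r^2$.

## 6 Comparison of results

### 6.1 Strength of the bound

Both values of $\delta_*$ in (2) are at most $\delta_2$. Whenever the denominator of (1) is positive, the theorem therefore applies and gives

$$\|\hat e_1-e_1\|\le\frac{\sqrt2\,q}{\delta_2}\le\frac{4q}{\delta_*-\sqrt2\,q}.$$

This proves (1) in both dimensions, without the limit on $r$ imposed by torsion. The same reasoning with $\|Q\|_F$ and $\delta$ in place of $q$ and $\delta_*$ recovers the deterministic inequality (36) of [9]. In 2-D, the arcsine bound in (9) is smaller than (1) by a factor tending to $4\sqrt2$ as $q\to0$.

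Formula (5) is exact, and equals the sum over all entries of the report's formula (83). A reader comparing expanded polynomials should allow for two kinds of misprint in [9]. The last terms of its (24), (28), (30) and (34) have the opposite sign to that in its (76) and (83), and this carries into its (39). Its (17) and (34) also omit a factor $\sigma_0^2$ required by its (67).

### 6.2 Simplicity of the proof

| Step | In [9] | Here |
|---|---|---|
| Variance | Five identities and two lemmas with index counting, applied to six entries | One orthogonal sum and one fourth moment |
| Rotation | Invariant subspace theorem, quoted from [8] | Argument of $\zeta$ |
| Gap in 3-D | Gershgorin's theorem, with a constraint to order the eigenvalues | Modulus of $\zeta$ |
| Probability | Chebyshev's inequality entry by entry | Markov's inequality once |

The proof in [9] could already be shortened by substituting the argument of Vu and Lei [11] in the second row. That argument combines a curvature inequality for rank-one projectors with the optimality of $\hat e_1$. Cauchy–Schwarz and a conversion from projector distance to angle then give $\delta\sin\theta\le\sqrt2\,\|Q\|_F$. This is also short, but it loses a factor of two for small angles and leaves the gap to a separate analysis. Here the single identity (7) settles both rows.

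## 7 Conclusions

The corrected tangent error bound of [9] follows from the double-angle formulas, Pythagoras' theorem and Markov's inequality. The proof also clarifies the role of torsion in the cubic model. Torsion contributes to $V$ and tilts the principal axis, but it never reduces the spectral gap. Our results concern a fixed radius and known model parameters. We make no claim about the iterative radius selection of [9] or its experiments.

## References

[1] J. Álvarez-Vizoso, R. Arn, M. Kirby, C. Peterson, and B. Draper. Geometry of curves in $\mathbb R^n$, singular value decomposition, and Hankel determinants. arXiv:1511.05008.

[2] C. Davis. The rotation of eigenvectors by a perturbation. *J. Math. Anal. Appl.*, 6:159–173, 1963.

[3] C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.*, 7:1–46, 1970.

[4] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 19:293–325, 1948.

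[5] D. N. Kaslovsky and F. G. Meyer. Non-asymptotic analysis of tangent space perturbation. *Information and Inference*, 3(2):134–187, 2014.

[6] N. J. Mitra, A. Nguyen, and L. Guibas. Estimating surface normals in noisy point cloud data. *Int. J. Comput. Geom. Appl.*, 14(4):261–276, 2004.

[7] A. Seelmann. Notes on the $\sin2\Theta$ theorem. arXiv:1310.2036.

[8] G. W. Stewart and J.-G. Sun. *Matrix Perturbation Theory*. Academic Press, 1990.

[9] R. Unnikrishnan, J.-F. Lalonde, N. Vandapel, and M. Hebert. Scale selection for the analysis of point-sampled curves: Extended report. Technical Report CMU-RI-TR-06-25, Carnegie Mellon University, 2006.

[10] R. Unnikrishnan, J.-F. Lalonde, N. Vandapel, and M. Hebert. Scale selection for geometric fitting in noisy point clouds. *Int. J. Comput. Geom. Appl.*, 2010. doi:10.1142/S0218195910003438.

[11] V. Q. Vu and J. Lei. Minimax rates of estimation for sparse PCA in high dimensions. In *AISTATS*, 2012. arXiv:1202.0786.

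[12] Y. Yu, T. Wang, and R. J. Samworth. A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika*, 102(2):315–323, 2015.

## Appendices

### Appendix A The fourth moment of the curve

Let $U=S/r$ and $D=U^2-\frac13$, so that $\|G\|^2=r^2U^2+\frac14\kappa^2r^4D^2+\beta^2r^6U^6$. From $\mathbb EU^{2k}=1/(2k+1)$,

$$\begin{aligned}
\mathbb E\,U^2D^2&=\tfrac17-\tfrac2{15}+\tfrac1{27}=\tfrac{44}{945},\\
\mathbb E\,U^6D^2&=\tfrac1{11}-\tfrac2{27}+\tfrac1{63}=\tfrac{68}{2079},\\
\mathbb E\,D^4&=\tfrac19-\tfrac4{21}+\tfrac2{15}-\tfrac4{81}+\tfrac1{81}=\tfrac{16}{945}.
\end{aligned}$$

Therefore

$$\mathbb E\|G\|^4=\frac{r^4}5+\frac{22\kappa^2r^6}{945}+\frac{\kappa^4r^8}{945}+\frac{2\beta^2r^8}9+\frac{34\kappa^2\beta^2r^{10}}{2079}+\frac{\beta^4r^{12}}{13}.$$

Together with (3)–(5), this gives $V$ explicitly in terms of $n,r,\kappa,\tau$ and $\sigma_0$.

### Appendix B The factor $1/n$ in the published bound

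Fix $\epsilon$ and the model parameters. Since $V=O(1/n)$, the choice $q^2=V/(n\epsilon)$ printed in [9] makes the right side of (1) of order $1/n$. No such bound holds with fixed positive probability.

**Lemma 5.** *Let $d=2$, $\kappa=0$ and $\sigma_0>0$. For every constant $C>0$, $\Pr(\|\hat e_1-e_1\|\le C/n)\to0$ as $n\to\infty$.*

*Proof.* The second term in (6) has mean square $O(n^{-2})$. The central limit theorem, applied to the first term, shows that $\sqrt n\,\hat M_{12}$ converges in law to a centered normal variable of variance $\sigma_0^2(a+\sigma_0^2)>0$.

In the coordinate frame, $\zeta(\hat M)\to a$ in probability, and $\zeta(\hat M)$ lies on a ray at angle $\pm2\theta$. Hence

$$|\hat M_{12}|=\tfrac12|\zeta(\hat M)|\sin2\theta\le|\zeta(\hat M)|\,\|\hat e_1-e_1\| .$$

The probability in question is thus at most $\Pr\big(\sqrt n\,|\hat M_{12}|\le2aC/\sqrt n\big)+o(1)$, which tends to zero. ■

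When $n\epsilon<1$, the printed choice of $q$ is valid at confidence $1-n\epsilon$, by the theorem with $n\epsilon$ in place of $\epsilon$.
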